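# Streaming k-means can improve with less memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee of Ailon, Jaiswal and Monteleoni for their multi-level streaming k-means algorithm deteriorates exponentially with the number of levels. In their experiments, however, more levels gave lower costs. We construct an input on which this provably happens, and we determine the size of the effect with matching upper and lower bounds. The input is an i.i.d. sample of $n$ points from $k$ equally likely clusters, with $k$ fixed. The means form a large regular simplex, and the noise is Gaussian in $(\ln n)/\beta$ further dimensions. Run the unmodified algorithm with buffers of size $(\log n)^\gamma$, where $\gamma>1$. As $n$ and then the separation grow, its expected approximation ratio tends to
$$1+(2H_k-1)\rho,\qquad\text{where }\rho\in(0,1)\text{ solves }\ \rho-1-\ln\rho=2\beta/\gamma .$$
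Here $H_k$ is the $k$th harmonic number. With polynomial buffers, as for batch k-means++, the limit is $2H_k$. Thus, on a single stream, reducing the memory can improve the ratio from about $2\ln k$ to $1+\varepsilon$.

## 1 Introduction

Data that do not fit in memory are often clustered by divide and conquer. Each block of the stream is replaced by a few weighted centers, blocks of these centers are replaced in turn, and so on. Smaller buffers require more levels, and the standard analysis treats every level as a source of error. Ailon, Jaiswal and Monteleoni [AJM09] use the best of $3\log n$ runs of their k-means# procedure at each intermediate level, and k-means++ at the last. For $r$ levels they prove a ratio of $O(c^{r-1}\log k)$, which suggests using as few levels as memory permits.

Their experiments point the other way. On a Gaussian mixture, batch k-means++ had cost $5.78\cdot10^4$, one added level gave $5.36\cdot10^4$, and two gave $5.15\cdot10^4$ [AJM09, Table 2]. They conjectured that small chunks of their data already carry enough information, and that the hierarchy itself may be beneficial. They also proposed well-separated clusters as a case for future analysis.

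In this work, we show that the benefit exists and determine how far it goes on one natural family of inputs. We take the hard instance for k-means++ of Arthur and Vassilvitskii [AV07] and replace its clusters by Gaussians of dimension $d\sim(\ln n)/\beta$, orthogonal to the simplex of means. For fixed $k$, in the limit of long streams and then large separation, we prove the following.

- With buffers of size $n^{\alpha}$, the expected ratio is $2H_k$, as for batch k-means++. So the factor $\log k$ in [AJM09, Theorem 3.2] is needed even for i.i.d. input.
- With buffers of size $(\log n)^\gamma$, $\gamma>1$, the excess of the ratio over 1 is multiplied by exactly the number $\rho\le e^{-2\beta/\gamma}$ defined above. Smaller $\gamma$ is strictly better.
- With these small buffers, a typical execution has ratio $1+\rho$. Batch k-means++ needs at least $n^{k/\gamma-o(1)}$ restarts to match this. As $\gamma\to1$, it approaches the best ratio attainable by any $k$ input points.

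The cause is the repetition, which [AJM09] introduced to boost the success probability. The best of $T$ runs tends to contain any unusually central point that was sampled, and that point then inherits the weight of its whole cluster. The frequency of such points is therefore multiplied by about $T$ at each level.

There are two difficulties in proving this. First, the $k$ clusters share a single winning run, so progress in one can block progress in another. Second, distances are only approximately predictable, and the errors summed over all levels are far larger than the effect we want to measure. We show that these errors cannot accumulate, and deduce that blocking is confined to very few levels.

### 1.1 Related work

The hierarchy is due to Guha *et al.* [GMMM+03]. Later work limits the loss from depth. For example, Costa and Farokhnejad [CF25] make it additive for offline k-median, and Cohen-Addad *et al.* [CWWZ25] maintain streaming coresets in a number of words independent of $n$. Streaming algorithms that average points can learn separated Gaussian mixtures accurately [RJK17]. Our subject is instead the behavior of the algorithm of [AJM09], which never averages points. We know of no earlier theorem in which depth lowers its cost.

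Other reclustering schemes have also been seen to beat k-means++ in experiments [BMVKV12, MRS20]. The worst-case ratio of k-means++ is $2H_{k-1}+2$ for $k\ge19$ [Red26]. The gap we obtain between the batch and streaming algorithms is thus within an additive constant of the largest possible.

Several ideas that we use come from elsewhere. The count of missed clusters in Section 3.2 follows the lower bound of [AV07]. The tendency of central points to attract nearest-neighbor assignments in high dimension is known as hubness [RNI10]. The growth of a rare good type under tournament selection is familiar from genetic algorithms [GD91], and the blocking above resembles clonal interference [GL98].

#### 1.1.1 Preliminaries

For a weighted point set and a set of centers $\mathcal C$, let $D(x)$ be the distance from $x$ to $\mathcal C$. The cost $\phi_{\mathcal C}$ is the weighted sum of $D(x)^2$, and $\phi_{OPT}$ is its minimum over all sets of $k$ centers in space. The *ratio* of $\mathcal C$ is $\phi_{\mathcal C}/\phi_{OPT}$, measured on the whole input.

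A *run* of k-means# has $k$ rounds, each of which draws $\ell$ centers independently. The first round draws in proportion to weight. Later rounds draw in proportion to weight times $D(x)^2$, with $D$ referring to the earlier rounds. In [AJM09], $\ell=3\log k$. We allow any fixed integer $\ell\ge1$; the case $\ell=1$ is k-means++. Put $m=k\ell$.

> **Input:** a stream of $n=mf^{h+1}$ points. Let $T=\lceil3\log n\rceil$.
>
> 1. Each block of $m$ consecutive points, with unit weights, is a level-0 *summary*.
> 2. For $t<h$, each group of $f$ consecutive level-$t$ summaries forms a *buffer*. Perform $T$ independent runs on it, and call the cheapest the *winner*. Move the weight of each buffer point to its nearest center in the winner. The $m$ weighted centers form a level-$(t+1)$ summary.
> 3. Run k-means++ on the buffer formed by the $f$ level-$h$ summaries, and output its centers.

**Algorithm 1:** The multi-level algorithm of [AJM09, Section 3.3]

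Ties are broken by the order of the draws. The algorithm works in one pass with $r=h+1$ buffers of size $M=mf$. For $h=0$ it is batch k-means++.

**Definition 1.1** (Simplex mixture). A point is a pair $x=(j,z)$, with *label* $j\in[k]$ and *noise* $z\in\mathbb R^d$. It is placed at $(\sqrt{\Lambda/2}\,e_j,\,z)\in\mathbb R^{k+d}$, where $\Lambda$ is the *separation*. Its *offset* is $s(x)=\|z\|^2$. The stream consists of independent points, each with a uniform label and independent noise. In the *Gaussian simplex mixture*, $z\sim N(0,I_d/d)$.

Thus
$$\|x-x'\|^2=s(x)+s(x')-2\langle z,z'\rangle+\Lambda\,\mathbf 1[j\ne j'].\tag{1}$$

Throughout, $k\ge2$, $\ell$ and $\Lambda$ are fixed, and $d\to\infty$ with
$$\frac{\ln n}{d}\to\beta\in(0,\infty),\qquad f\ge T\ln d,\qquad \frac{h\ln T}{d}\to\theta.\tag{2}$$
Then $T=\Theta(d)$, $h=O(d/\ln d)$ and $0\le\theta\le\beta$. If $M=(\log n)^{\gamma+o(1)}$, then $\theta=\beta/\gamma$. If $\ln M/\ln\ln n\to\infty$, then $\theta=0$.

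**Definition 1.2** (Contraction factor). Let $I(a)=(a-1-\ln a)/2$. We write $\rho(\theta)$ for the root of $I(\rho)=\theta$ in $(0,1]$. It is strictly decreasing in $\theta$, and $e^{-1-2\theta}\le\rho(\theta)\le e^{-2\theta}$.

## 2 Repeated k-means#: The advantages of a tournament

In this section and in Section 3.1, the noise may have any rotation-invariant law with offsets in $[1/L,L]$, where $L>1$ is fixed and $\Lambda\ge5kL$. Statements hold for all large $d$. The positive constants $c$ and $C$ may change from line to line, and depend only on $k,\ell,\beta,L,\Lambda$. Set
$$\eta=d^{-1/3},\qquad q=1/\ln d,$$
so that $1/f\le q/T$.

Normalize each summary to a probability measure. A buffer of level-$t$ summaries is then $B=\frac1f\sum_{i=1}^f\sigma_i$, with $\sigma_1,\dots,\sigma_f$ i.i.d. The algorithm uses only distances and weights. Hence the law of $\sigma_i$ is invariant under rotations of the noise and under permutations of the labels.

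For a set $A$ of offsets, write $\sigma_i[A]$ and $B[A]$ for the weight of the points with offset in $A$. Define
$$\nu_t(A)=\mathbf E\,\sigma_1[A],\qquad u_t(a)=\nu_t([0,a]),\qquad v_t(a)=1-u_t(a).$$

We must follow sets of exponentially small weight, so additive error bounds will not suffice. Instead we use the following identity, which holds by exchangeability for every nonnegative function $F$ that is symmetric in the summaries:
$$\mathbf E\big[B[A]\,F\big]=\mathbf E\big[\sigma_1[A]\;\mathbf E(F\mid\sigma_1)\big].\tag{3}$$
A uniform upper or lower bound on $\mathbf E(F\mid\sigma_1)$, multiplied by $\nu_t(A)$, therefore bounds the left side.

**Definition 2.1** (Regular buffer). A set $A$ is *balanced* in $B$ if, for every label $j$, the points with label $j$ and offset in $A$ have weight within $\eta$ of $\nu_t(A)/k$. The *exceptional set* of a buffer point $(j,z)$ consists of the buffer points $(j',z')$ with $|\langle z,z'\rangle|>\eta$. The buffer is *regular* if $[0,L]$ is balanced and every exceptional set has weight at most $3q/T$.

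Let $\phi_{\min}$ be the least cost of $m$ centers on $B$. The next lemma is proved in the Appendix.

**Lemma 2.2.** *Condition on any value of $\sigma_1$. Then any fixed set $A$ is balanced with probability at least $1-f^{-10}$, the buffer is regular with probability at least $1-f^{-10}$, and $\mathbf E\,\phi_{\min}^{-2}\le Cf^2$.*

A run is *covering* if its centers include every label. Its *leader* for label $j$ is then a center of least offset with that label, and its *score* is the average offset of its $k$ leaders. A run is *tidy* if the centers of each round share a label and different rounds have different labels. Tidy runs are covering. Let $w(A)$ be the minimum, over labels $j$, of the weight of the points with label $j$ and offset in $A$.

**Lemma 2.3.** *Let $B$ be regular.*

*(a) Given the earlier draws, a draw of a run, or of k-means++, selects each point with probability at most $C$ times its weight.*

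*(b) For any sets $A_1,\dots,A_m$, with probability at least $2^{-m}B[A_1]\prod_{i\ge2}w(A_i)$, a run is tidy and its $i$th center has offset in $A_i$ for every $i$.*

*(c) Every covering run is cheaper than every non-covering run. The cost of a covering run is within $C\eta$ of $\int s\,dB$ plus its score.*

*(d) Suppose the winner is covering. For each label, the centers of that label whose offset exceeds the leader's by at most $4\eta$ receive total weight at least $1/(2k)$. All remaining centers together receive weight at most $Cq/T$.*

*Proof.* Squared distances are at most $4L$ within a label, and lie in $[\Lambda,\Lambda+4L]$ between labels. The exceptional sets of at most $m$ centers have total weight at most $3mq/T$. Outside them, (1) gives $D(x)^2\ge2/L-2\eta$. So the normalizing sum in every round after the first is at least $1/L$, which proves (a).

A point whose label is absent from the earlier rounds is drawn with probability at least $\Lambda/(\Lambda+4L)\ge1/2$ times its weight. Choosing a new label for each round gives (b).

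A covering run costs at most $4L$, and any other run costs at least $(1/k-\eta)\Lambda>4L$. In a covering run, each point is assigned to a center of its own label. Consider a point $x$ outside the exceptional sets of the centers. By (1), $D(x)^2$ is within $2\eta$ of $s(x)$ plus its leader's offset. Also, the offset of its nearest center exceeds the leader's by at most $4\eta$. Each label has weight $1/k\pm\eta$, and $q/T\le\eta$, so (c) and (d) follow. □

Our lower bound rests on the fact that no set of offsets can gain weight too quickly.

**Lemma 2.4.** *For every $A$, we have $\nu_{t+1}(A)\le CT\,\nu_t(A)$. Irregular buffers contribute at most $q\,\nu_t(A)$ to $\nu_{t+1}(A)$.*

*Proof.* The new summary has weight in $A$ only if one of the $mT$ draws has offset in $A$. On a regular buffer this has probability at most $CT\,B[A]$, by Lemma 2.3(a). On any buffer it has probability at most $mT\big(1+(\Lambda+4L)/\phi_{\min}\big)B[A]$. By (3), Lemma 2.2 and the Cauchy–Schwarz inequality, irregular buffers contribute at most $CTf^{-4}\nu_t(A)\le q\,\nu_t(A)$. □

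To show that this rate is attained, we follow the *front*
$$b_t=\min\{a:u_t(a)\ge q\}\in[1/L,L].$$
Note that $\nu_t([0,b_t))\le q\le\nu_t([0,b_t])$.

**Lemma 2.5.** *With probability $1-O(q)$, the buffer is regular, the winner is covering, its score is at most $b_t+C\eta$, and all its centers have offset at least $b_{t+1}-4\eta$. In particular, $b_{t+1}\le b_t+C\eta$.*

*Proof.* With probability $1-O(q)$, the buffer is regular and $[0,b_t]$ is balanced. Then $w([0,b_t])\ge q/(2k)$, so each run is covering with score at most $b_t$ with probability at least $cq^m$. Such a run occurs except with probability $\exp(-cq^mT)\le q$. Lemma 2.3(c) then shows that the winner is covering and bounds its score.

Suppose a covering winner on a regular buffer has a center with offset below $b_{t+1}-4\eta$. By Lemma 2.3(d), the new summary has weight at least $1/(2k)$ in $[0,b_{t+1})$. So this event has probability at most $2kq$.

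The last assertion follows by comparing the upper and lower bounds on the score. □

**Definition 2.6** (Calm level). Let $d^{-1/8}\le\delta\le1$, so that $\eta=o(\delta)$. The step from $t$ to $t+1$ is a *$\delta$-drop* if $b_{t+1}<b_t-\delta$. A level $t$ with $1\le t<h$ is *$\delta$-calm* if neither the step into it nor the step out of it is a $\delta$-drop. Level 0 is not calm.

Put $K=3k^2$ and $K'=3kK$. At a calm level, almost all weight is near the front, and even $T$ runs are unlikely to find anything much better.

**Lemma 2.7.** *If $t$ is $\delta$-calm, then $v_t(b_t+3k\delta)\le Cq$ and $u_t(b_t-K\delta)\le Cq/T$.*

*Proof.* Apply Lemma 2.5 to the step into level $t$. With probability $1-O(q)$, the winner has score at most $b_t+2\delta$ and all its leaders have offset at least $b_t-\delta$. Each leader then has offset at most $b_t+(3k-1)\delta$. Lemma 2.3(d) gives the first bound.

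Now consider the step out of level $t$, and let $X=T\cdot B[[0,b_t-K\delta]]$. Call a covering run *strong* if its first center has offset at most $b_t-K\delta$ and its other centers have offset at most $b_t+3k\delta$. Its score is then at most $b_t-3\delta$. If a strong run occurs on a regular buffer, the winner's score is at most $b_t-3\delta+C\eta<b_{t+1}-4\eta$. By Lemma 2.5, this has probability $O(q)$.

Suppose the buffer is regular and $[0,b_t+3k\delta]$ is balanced. By the first bound and Lemma 2.3(b), a strong run occurs with probability at least $1-(1-cX/T)^T$. This is at least a constant times $X/(1+X)$. With Lemma 2.2, we conclude that $\mathbf E[X/(1+X)]=O(q)$.

Let $\mu=\mathbf EX=T\,u_t(b_t-K\delta)$. The variable $X$ is a sum of independent terms in $[0,T/f]\subseteq[0,1]$, so $\mathbf EX^2\le\mu^2+\mu$. If $\mu>0$, Cauchy–Schwarz gives
$$\mathbf E\frac{X}{1+X}\ \ge\ \frac{\mu^2}{\mathbf E[X(1+X)]}\ \ge\ \frac{\mu}{2+\mu}.$$
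Hence $\mu=O(q)$. □

We can now describe the effect of one level on either side of the front.

**Lemma 2.8.** *Let $\delta$ be as in Definition 2.6.*

*(a) If $t$ is $\delta$-calm and $a\le b_t-K'\delta$, then $u_{t+1}(a)\ge cT\,u_t(a)$.*

*(b) For every $t<h$, if $a\le b_t-\delta$, then $u_{t+1}(a)\ge e^{-CqT}u_t(a)$.*

*(c) If $t$ is $\delta$-calm and $a\ge b_t+K'\delta$, then $v_{t+1}(a)\le v_t(a)/e$.*

*Proof.* For (a) and (c), let $J=[b_t-K\delta,\,b_t+K\delta]$, and let $Y$ be the weight of $B$ at offsets below $J$. Lemma 2.7 gives
$$\nu_t(J)\ge1-Cq,\qquad \mathbf E(Y\mid\sigma_1)\le 1/f+u_t(b_t-K\delta)\le Cq/T.\tag{4}$$

(a) Let $F$ indicate that $B$ is regular, $J$ is balanced and $TY\le\sqrt q$. By Lemma 2.2, (4) and Markov's inequality, $\mathbf E(F\mid\sigma_1)\ge1/2$. Fix a buffer with $F=1$, and let $E_i$ be the event that:

- run $i$ is tidy, its first center has offset at most $a$, and its other centers have offsets in $J$;
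- no other run has a center with offset below $J$.

These $T$ events are disjoint. By Lemma 2.3(a,b), each has probability at least $c\,B[[0,a]]\,(1-CTY)$, and $1-CTY\ge1/2$.

On $E_i$, run $i$ has score at most $b_t+((k-1)K-K')\delta/k\le b_t-2K\delta$. Every other covering run has score at least $b_t-K\delta$, so run $i$ wins. Its first center lies more than $4\eta$ below all its other centers, and therefore receives weight at least $1/(2k)$. Thus $u_{t+1}(a)\ge cT\,\mathbf E\big[B[[0,a]]F\big]$, and (3) finishes the proof.

(b) Let $F$ indicate that $B$ is regular and that $[0,b_t]$ and $[b_t,L]$ are balanced. Again $\mathbf E(F\mid\sigma_1)\ge1/2$. When $F=1$,
$$w([0,b_t])\ge q/(2k),\qquad w([b_t,L])\ge1/(2k),\qquad B[[0,b_t)]\le2q.$$
Consider the event that:

- run 1 is tidy, its first center has offset at most $a$, the rest of its first round has offsets at least $b_t$, and its later rounds have offsets at most $b_t$;
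- no other run has a center with offset below $b_t$.

Its probability is at least $c\,B[[0,a]]\,q^m(1-Cq)^T$. On this event, run 1 has score at most $b_t-\delta/k$, and every other covering run has score at least $b_t$. So run 1 wins, and its first center receives weight at least $1/(2k)$. Apply (3), and note that $\ln(1/q)=o(qT)$.

(c) Let $A=(a,\infty)$. Irregular buffers contribute at most $q\,v_t(a)$ by Lemma 2.4, so fix a regular buffer. Call a run *poor* if it is non-covering or has a leader with offset above $a-4\eta$.

If the winner is not poor, it puts weight at most $Cq/T$ in $A$, by Lemma 2.3(d). It puts none there unless some draw has offset in $A$, which has probability at most $CT\,B[A]$. This case contributes at most $Cq\,B[A]$.

It remains to bound the probability that a given run is poor, has a center with offset in $A$, and wins. By Lemma 2.3(a), the probability that it has both a center in $A$ and a center below $J$ is at most $C\,B[A]\,Y$. A poor run with no center below $J$ is either non-covering or has score at least
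$$b_t+\big(K'\delta-4\eta-(k-1)K\delta\big)/k\ \ge\ b_t+2K\delta .$$
It can win only if none of the other $T-1$ runs is covering with all offsets in $J$. When $J$ is balanced, this has probability at most $(1-c)^{T-1}$, independently of the given run.

Summing over the runs, this case contributes at most $CT\,B[A]\,F$, where
$$F=Y+(1-c)^{T-1}+\mathbf 1[J\text{ is not balanced}].$$
By (4) and Lemma 2.2, $\mathbf E(F\mid\sigma_1)\le Cq/T$. Now (3) gives $v_{t+1}(a)\le Cq\,v_t(a)\le v_t(a)/e$. □

## 3 The exact ratio of the single pass algorithm

We first combine the one-level estimates over all $h$ levels. We then analyze the final call to k-means++, and lastly draw the consequences for memory.

### 3.1 The effect of many levels

Lemma 2.5 allows the front to rise by $C\eta$ at each level, and $h\eta$ may be unbounded. The next lemma shows that these rises do not add up. The longer an offset stays well above the front, the rarer it becomes, and the longer it takes to recover.

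**Lemma 3.1.** *For all $0\le t_0\le t\le h$, we have $b_t\le b_{t_0}+d^{-1/9}$.*

*Proof.* Take $\delta=d^{-1/8}$ and $a_i=b_{t_0}+iK'\delta$. For $i\ge1$, let $t_i$ be the first level after $t_0$ whose front exceeds $a_i$. Let $N$ be the number of $i$ for which such a level $t_i\le h$ exists, and put $W_i=t_i-t_0$. By Lemma 2.5, $W_i\ge c\delta/\eta$.

The front stays in $[1/L,L]$ and rises by at most $C\eta$ per step. So there are at most $(L+C\eta W_i)/\delta$ steps between $t_0$ and $t_i$ that are $\delta$-drops. The number of levels in $[t_0,t_i)$ that are not $\delta$-calm is therefore at most
$$1+2(L+C\eta W_i)/\delta=O(\eta W_i/\delta^2)=O(d^{-1/12}W_i).$$

For $t\in[t_0,t_i)$ we have $a_{i+1}\ge b_t+K'\delta$. Hence $v_t(a_{i+1})$ shrinks by a factor of at least $e$ at calm levels, by Lemma 2.8(c). At the other levels it grows by a factor of at most $CT$, by Lemma 2.4. It follows that $v_{t_i}(a_{i+1})\le e^{-W_i/2}$.

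If $i<N$, then $v_{t_{i+1}}(a_{i+1})\ge1-q\ge1/2$ by the definition of the front. Lemma 2.4 now gives
$$(CT)^{W_{i+1}-W_i}\,e^{-W_i/2}\ge1/2,$$
and so $W_{i+1}\ge(1+c/\ln d)W_i$. All $W_i$ are at most $h=O(d)$, so $N=O(\ln^2d)$. The front never exceeds $a_{N+1}=b_{t_0}+O(d^{-1/8}\ln^2d)$ after level $t_0$. □

The following theorem says that $h$ levels act, in every cluster at once, like choosing the most central of $T^he^{\pm o(d)}$ samples.

**Theorem 3.2.** *Assume (2), rotation-invariant noise with offsets in $[1/L,L]$, and $\Lambda\ge5kL$.*

*(a) For every set $A$, we have $\nu_h(A)\le T^he^{o(d)}\nu_0(A)$.*

*(b) If $T^hu_0(a)\ge e^{\varepsilon d}$ for some fixed $\varepsilon>0$, then $\int s\,d\nu_h\le a+o(1)$.*

*Proof.* Part (a) follows by iterating Lemma 2.4, since $C^h=e^{o(d)}$.

For (b), take $\delta=\sqrt q$. If $\delta$-drops start at levels $t<t'$, Lemma 3.1 gives $b_{t'}\le b_{t+1}+d^{-1/9}\le b_t-\delta/2$. So there are only $O(1/\delta)$ such drops in all, and only $O(1/\delta)$ levels below $h$ are not $\delta$-calm.

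Suppose that $b_t\ge a+K'\delta$ for every $t<h$. Then Lemma 2.8(a,b) gives
$$u_h(a)\ \ge\ u_0(a)\,(cT)^{h-O(1/\delta)}\,e^{-O(qT/\delta)}\ =\ u_0(a)\,T^he^{-o(d)}\ >\ 1,$$
which is impossible. Hence $b_t<a+K'\delta$ for some $t<h$, and Lemma 3.1 gives $b_{h-1}\le a+o(1)$.

By Lemma 2.5, with probability $1-o(1)$ a level-$h$ summary comes from a covering winner of score at most $a+o(1)$ on a regular buffer. By Lemma 2.3(d), its mean offset is then at most $a+o(1)$. Offsets are bounded by $L$, so (b) follows. □

### 3.2 Using k-means++ at the last level

In the next two lemmas we keep the assumptions of Theorem 3.2, and assume also that an input point has mean offset $1+o(1)$.

**Lemma 3.3.** *With probability $1-o(1)$ over the input, $\phi_{OPT}=(1+o(1))n$ and, uniformly over nonempty sets $\mathcal C$ of at most $k$ input points,*
$$\frac{\phi_{\mathcal C}}n=1+\frac1k\sum_{j=1}^k\ \min_{y\in\mathcal C}\Big(s(y)+\Lambda\,\mathbf 1[y\text{ does not have label }j]\Big)+o(1).$$

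*Proof.* Let $\Sigma=\frac1n\sum zz^{\top}$, summed over the input. Rotation invariance gives $\mathbf E\|\Sigma\|_F^2\le L^2/n+L^2/d$. So with probability $1-o(1)$, the operator norm $\|\Sigma\|$ is $o(1)$, the average offset is $1+o(1)$, and each label has frequency $1/k+o(1)$.

For any $z'$ with $\|z'\|^2\le L$, the average of $|\langle z,z'\rangle|$ over the input is at most $\sqrt{L\|\Sigma\|}$. The formula now follows from (1).

The vertices of the simplex have cost $(1+o(1))n$. Conversely, the last $d$ coordinates of any $k$ centers span a subspace of dimension at most $k$. The average squared distance from the noise vectors to that subspace is at least the average offset minus $k\|\Sigma\|$, which is $1-o(1)$. □

For $\rho\in(0,1]$, define a Markov chain $N_1=1,N_2,\dots,N_k$. From state $N$ it stays put with probability
$$p(N)=\frac{2\rho N}{(k-N)\Lambda+2k\rho},$$
and otherwise moves to $N+1$. Let
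$$Z_\rho=1+\rho+\frac{\Lambda}{k}(k-N_k),\qquad R(\rho)=\mathbf E\,Z_\rho .$$

**Lemma 3.4.** *Suppose that $\int|s-\rho|\,d\nu_h\to0$. Then the ratio of Algorithm 1 converges in distribution to $Z_\rho$, and its expectation given the input converges in probability to $R(\rho)$.*

*Proof.* With probability $1-o(1)$, the input satisfies Lemma 3.3, the last buffer $B$ is regular, and $\int|s-\rho|\,dB=o(1)$. Call this event $G$, and fix an input and a last buffer in $G$.

By Lemma 2.3(a), with probability $1-o(1)$ all $k$ centers have offset $\rho+o(1)$. Suppose that the centers drawn so far have such offsets and include $N$ labels. By (1) and regularity, each included label has cost $(2\rho+o(1))/k$ on $B$, and each other label has cost $(\Lambda+2\rho+o(1))/k$. So the next draw repeats a label with probability $p(N)+o(1)$. The final number of labels thus converges in distribution to $N_k$, and Lemma 3.3 gives the first claim.

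These estimates are uniform on $G$, and the ratio is bounded on every input satisfying Lemma 3.3. By Markov's inequality, the probability of $G$ given the input tends to 1 in probability. This gives the second claim. □

We now combine these results to prove our main theorem.

**Theorem 3.5.** *For every $k\ge2$ and $\beta>0$ there is a $\Lambda_0$ such that the following holds for all fixed $\Lambda\ge\Lambda_0$ and $\ell\ge1$. Run Algorithm 1 on the Gaussian simplex mixture under (2), and let $\rho=\rho(\theta)$. Then the expected ratio, taken over the coins of the algorithm, converges in probability to $R(\rho)$. The function $R$ is strictly increasing, and*
$$\Big(1-\frac{2kH_k}{\Lambda}\Big)(2H_k-1)\rho\ \le\ R(\rho)-1\ \le\ (2H_k-1)\rho .$$
*Moreover, with probability at least $1-2kH_k/\Lambda-o(1)$, the ratio itself is $1+\rho+o(1)$.*

*Proof.* The offset has the law $\chi_d^2/d$. For fixed $a<1$, the Chernoff bound and Cramér's theorem [DZ98] give
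$$e^{-d(I(a)+o(1))}\le\Pr[s\le a]\le e^{-dI(a)}.$$
For $a>1$, they give $\Pr[s\ge a]\le e^{-dI(a)}$.

Choose $L>1$ with $I(1/L)>\beta$ and $I(L)>\beta$, and let $\Lambda_0=5kL$. All $n$ offsets lie in $[1/L,L]$ with probability $1-o(1)$, so we may condition on this event. The points remain i.i.d., with rotation-invariant noise and mean offset $1+o(1)$. The upper tail bounds above change by a factor $1+o(1)$. For $a\in(1/L,1)$ we still have $u_0(a)=e^{-d(I(a)+o(1))}$. Note that $\rho\ge\rho(\beta)>1/L$.

For fixed $a<\rho$ we have $I(a)>\theta$, so Theorem 3.2(a) gives $u_h(a)\to0$. If $\theta=0$, it also gives $v_h(a)\to0$ for each $a>1=\rho$. If $\theta>0$, Theorem 3.2(b) applies to each $a\in(\rho,1)$, and gives $\int s\,d\nu_h\le\rho+o(1)$. In both cases $\int|s-\rho|\,d\nu_h\to0$, so Lemma 3.4 applies.

It remains to estimate $R$. We have $N_i\le i$, the function $p$ is increasing, and $\sum_{i<k}i/(k-i)=k(H_k-1)$. Therefore
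$$\mathbf E[k-N_k]=\sum_{i=1}^{k-1}\mathbf E\,p(N_i)\le\sum_{i=1}^{k-1}\frac{2\rho i}{(k-i)\Lambda}=\frac{2\rho k(H_k-1)}{\Lambda}.$$
This gives the upper bound on $R$. It also gives $\Pr[N_k=k]\ge1-2k(H_k-1)/\Lambda$, which proves the last assertion. The lower bound on $R$ follows from
$$\mathbf E\,p(N_i)\ \ge\ \Pr[N_k=k]\;p(i)\ \ge\ \Big(1-\frac{2k(H_k-1)}\Lambda\Big)\Big(1-\frac{2k}\Lambda\Big)\frac{2\rho i}{(k-i)\Lambda}.$$

Finally, $p(N)$ increases with $\rho$. The chains move by steps of at most one, so they can be coupled so that the chain with larger $\rho$ is never ahead. Hence $\mathbf E[k-N_k]$ is nondecreasing in $\rho$, and $R$ is strictly increasing. □

### 3.3 A reversed memory-approximation tradeoff

With buffers of size $(\log n)^{\gamma+o(1)}$ satisfying (2), the limiting expected ratio is $R(\rho(\beta/\gamma))$. This strictly increases with $\gamma$. With any buffers for which $\ln M/\ln\ln n\to\infty$, it takes the batch value $R(1)$. The two extremes can occur on the same stream.

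**Corollary 3.6.** *For all $k\ge2$, $r\ge1$ and $\varepsilon>0$, there are arbitrarily long streams with the following properties. Batch k-means++ and the $r$-level algorithm both have expected ratio at least $2H_k-\varepsilon$. The algorithm with buffers of size $O(\log^2n)$ has expected ratio at most $1+\varepsilon$.*

*Proof.* Choose $\beta$ with $(2H_k-1)e^{-\beta}<\varepsilon$. Then choose $\Lambda\ge\Lambda_0$ with $R(1)>2H_k-\varepsilon$. Let $g=\lceil2\log_2d\rceil$ and $n=m2^P$, where $P$ is the multiple of $rg$ nearest to $\beta d/\ln2$.

The choices $f=2^P$, $f=2^{P/r}$ and $f=2^g$ satisfy (2), with $\theta=0$, $0$ and $\beta/2$ respectively. Also $\rho(\beta/2)\le e^{-\beta}$. By Theorem 3.5, a random stream satisfies all three bounds with probability $1-o(1)$. □

We finish by comparing the hierarchy with its alternatives, and by showing which ingredients it needs.

**Proposition 3.7.** *In the setting of Theorem 3.5, the following hold.*

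*(a) With probability $1-o(1)$, every set of $k$ input points has ratio at least $1+\rho(\beta)-o(1)$.*

*(b) For fixed $\xi\ge0$, with probability $1-o(1)$, the best of $e^{(\xi+o(1))d}$ runs of batch k-means++ has ratio at least $1+\rho(\xi/k)-o(1)$.*

*(c) If step 2 performs one run instead of $T$, or if the noise is uniform on the unit sphere, then the limiting expected ratio is $R(1)$ for every $\theta$.*

*Proof.* (a) By a union bound, all $n$ offsets are at least $\rho(\beta)-o(1)$ with probability $1-o(1)$. Apply Lemma 3.3.

(b) By Lemma 3.3, a non-covering run has ratio above 2, and a covering run has ratio $1+o(1)$ plus its score. View the whole input as one buffer. It is regular with probability $1-o(1)$, and then Lemma 2.3(a) shows that a run selects any given $k$-tuple with probability at most $(C/n)^k$.

For $a<1$, the Chernoff bound for $\chi^2_{kd}$ shows that $k$ given distinct points have average offset at most $a$ with probability $O(e^{-kdI(a)})$. So the probability that the input is regular and some run is covering with score at most $a$ is at most $e^{(\xi-kI(a)+o(1))d}$. This tends to 0 when $a<\rho(\xi/k)$.

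(c) With one run, the proof of Lemma 2.4 gives $\nu_h(A)\le C^h\nu_0(A)=e^{o(d)}\nu_0(A)$, so $\nu_h$ concentrates at 1. With noise on the sphere, every offset equals 1. In both cases the proof of Lemma 3.4 applies with $\rho=1$. □

By (a), when $\theta=\beta$ the typical ratio $1+\rho(\beta)$ is optimal among all algorithms that output input points. This is the case, for example, when $f=\lceil d\ln^2d\rceil$. By (b), matching the typical ratio $1+\rho(\beta/\gamma)$ takes at least $n^{k/\gamma-o(1)}$ batch restarts. By (c), informative chunks alone do not produce the benefit. Spherical clusters are just as easy to recognize from a small chunk, yet depth gains nothing on them.

## 4 Numerical values

Table 1 evaluates the limits in Theorem 3.5. These are values of the formula, not simulations. They do not depend on $\ell$, so repeated k-means# and repeated k-means++ have the same limit. The two subroutines also performed comparably in the experiments of [AJM09].

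| Buffer size | $\theta$ | Typical ratio $1+\rho$ | Expected ratio $1+(2H_k-1)\rho$ |
|---|---|---|---|
| $n$ or $n^\alpha$ | 0 | 2.00 | 7.63 |
| $\log^8 n$ | 0.25 | 1.30 | 3.00 |
| $\log^4 n$ | 0.5 | 1.16 | 2.05 |
| $\log^2 n$ | 1 | 1.05 | 1.35 |
| $\log^{1+o(1)} n$, subject to (2) | 2 | 1.01 | 1.04 |

Table 1: Limits as $n\to\infty$ and then $\Lambda\to\infty$, for $k=25$ and $\beta=2$.

The trend is the one seen in the Gaussian experiment of [AJM09]. Our theorem is asymptotic, however, and does not predict the values in that experiment, which used 15 dimensions and at most two added levels.

## A Appendix

### A.1 Future work

Our proof uses two exact symmetries. Rotation invariance makes the noise vectors of different summaries nearly orthogonal, and the symmetry of the labels gives all clusters a common front. It would be interesting to allow noise along the simplex of means, unequal clusters, or growing $k$. Buffers smaller than those allowed by (2) also remain open.

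### A.2 Proof of Lemma 2.2

*Proof.* All probabilities are conditional on $\sigma_1$.

**Balance.** Fix a label $j$. The weights that $\sigma_2,\dots,\sigma_f$ give to points with label $j$ and offset in $A$ are independent variables in $[0,1]$. By the symmetry of the labels, each has mean $\nu_t(A)/k$. The summary $\sigma_1$ changes their average by at most $1/f\le\eta/2$. By Hoeffding's inequality, $A$ fails to be balanced with probability at most $2k\,e^{-(f-1)\eta^2/2}$. Since $f\ge d$ for large $d$, this is $e^{-\Omega(f^{1/3})}\le f^{-10}/2$.

**Exceptional sets.** Fix one of the $mf$ positions in the buffer, and condition also on the summary containing it. Let $z$ be the noise of the point in that position.

A uniform unit vector has inner product above $x$ in absolute value with a fixed unit vector with probability at most $2e^{-dx^2/2}$. By rotation invariance, each remaining summary therefore contains a point with $|\langle z,z'\rangle|>\eta$ with probability at most
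$$p_0=2m\,e^{-d\eta^2/(2L^2)}=e^{-\Omega(d^{1/3})}.$$
These events are independent. Put $\lambda=qf/T\ge1$. The probability that at least $\lambda$ of them occur is at most
$$(efp_0/\lambda)^\lambda=(ep_0T/q)^\lambda=e^{-\Omega(\lambda d^{1/3})}.$$
If fewer occur, the exceptional set has weight at most $(2+\lambda)/f\le3q/T$.

Since $f\le\lambda d^2$, we have $\ln f=o(\lambda d^{1/3})$. A union bound over the $mf$ positions gives failure probability at most $f^{-10}/2$. Together with the balance of $[0,L]$, this proves the claim on regularity.

**The least cost.** From each of $\sigma_2,\dots,\sigma_{m+2}$, take the first point of largest weight. Each has weight at least $1/(mf)$ in $B$. For any $m$ centers, two of these $m+1$ points share a nearest center. Hence
$$\phi_{\min}\ \ge\ \frac{\min\|z-z'\|^2}{2mf}\ \ge\ \frac{\min\sin^2\angle(z,z')}{2mfL},$$
where the minima are over pairs of the chosen points.

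The directions of these points are independent and uniform. So each $\sin^2\angle(z,z')$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose inverse second moment is $\frac{(d-2)(d-4)}{(d-3)(d-5)}=O(1)$. Summing over the pairs gives $\mathbf E\,\phi_{\min}^{-2}\le Cf^2$. □
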